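# CHERNOFF'S THEOREM AT BOUNDARY POINTS: THE CRITICAL SIZE OF THE PERTURBATION

Claude

*Autonomous unpublished manuscript*

*The multivariate Chernoff theorem of Groeneboom, Oosterhoff and Ruymgaart gives the exponential rate of $\Pr\{\bar X_n\ge r+u_n\}$ except at certain boundary points $r$. We take a compactly supported law on $\mathbb R^{d+1}$, put $u_n=-n^{-\beta}(1,\dots,1)$, and replace the limit by the upper limit. The theorem then holds at every $r$ if $0<\beta<1+1/d$, and for nonatomic laws if $0<\beta<\beta_d=(d+2+\sqrt{d^2+4})/(2d)$. Neither exponent can be increased; the case $\beta=\beta_d$ is left open. As an application we find the optimal exponent for approximating zero by $d$ linear forms in positive integers.*

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. random vectors with probability measure (pm) $P$, and write $S_n=X_1+\dots+X_n$ and $\bar X_n=S_n/n$. Inequalities between vectors are read coordinatewise, and $\mathbf 1=(1,\dots,1)$. Let $K(Q,P)$ be the Kullback–Leibler number, and let $\Omega_r$ be the set of compactly supported pms with mean $\ge r$. Put
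$$K(\Omega_r,P)=\inf_{Q\in\Omega_r}K(Q,P),\qquad A_P=\{r:K(\Omega_r,P)<\infty\}.$$
Groeneboom, Oosterhoff and Ruymgaart (1979), referred to as GOR, prove the following in their Theorem 5.1.

*If $r\notin\partial A_P$ and $u_n\to0$, then*
$$\lim_{n\to\infty}n^{-1}\log\Pr\{\bar X_n\ge r+u_n\}=-K(\Omega_r,P).\tag{1.1}$$

They remove the restriction on $r$ when $P$ is absolutely continuous. Their Example 5.1 shows that in general the limit need not exist at a boundary point, for a reason of parity. In that example one still has
$$\limsup_{n\to\infty}n^{-1}\log\Pr\{\bar X_n\ge r+u_n\}=-K(\Omega_r,P),\tag{1.2}$$
so that $K(\Omega_r,P)$ is still the best exponent for upper bounds valid for all large $n$. We ask how much slack $u_n$ must provide for (1.2) to hold at every point.

Let the dimension be $d+1\ge2$, and let $\beta_d$ be the solution greater than 1 of
$$\frac1\beta+\frac1{\beta-1}=d,\qquad\text{that is,}\qquad\beta_d=\frac{d+2+\sqrt{d^2+4}}{2d}.\tag{1.3}$$
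In the plane $\beta_1=2.618\ldots$ is the square of the golden ratio, and in three dimensions $\beta_2=1+1/\sqrt2$. We shall prove the following.

*Let $u_n=-n^{-\beta}\mathbf 1$ with $\beta>0$, and consider compactly supported pms $P$ on $\mathbb R^{d+1}$.*

(i) *Relation (1.2) holds for all $P$ and all $r$ if and only if $\beta<1+1/d$.*

(ii) *If $\beta<\beta_d$, then (1.2) holds for all nonatomic $P$ and all $r$.*

(iii) *If $\beta>\beta_d$, there is a nonatomic $P$ with mean $r$, so that $K(\Omega_r,P)=0$, for which the probability in (1.2) is zero for every $n$.*

For no $\beta>1$ can the upper limit be replaced by a limit, even for nonatomic $P$ (Example 4.2). The value $\beta=\beta_d$ is not decided here.

At a boundary point the relevant part of $P$ lies in a hyperplane. The problem then becomes that of bounding $\Pr\{|\bar X_n|\le n^{-\beta}\}$ from below in $\mathbb R^d$. Theorem 3.1 does this without moment conditions.

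For $\beta<1$ such a bound follows from exponential tilting and the local limit theorems of Stone (1967). Cattiaux and Gozlan (2007) study shrinking enlargements of thin sets in connection with conditional limit theorems. For $\beta>1$ the window for $S_n$ itself shrinks polynomially, and local limit theorems on that scale require arithmetic hypotheses on $P$; see Breuillard (2005). I know of no earlier bound in this range that applies to all pms, or to all nonatomic ones.

The closest earlier work is in number theory. Schmidt (1976) showed that if $1,\alpha_1,\alpha_2$ are rationally independent, then $k_1\alpha_1+k_2\alpha_2$ comes within $o((k_1+k_2)^{-(1+\sqrt5)/2})$ of an integer along a sequence of pairs of *positive* integers. Moshchevitin (2012) disproved Schmidt's conjecture that any exponent below 2 would do, and Roy (2014) proved that the golden ratio is optimal. Champagne and Roy (2023) treat one linear form in more variables under angular constraints. These results correspond to $d=1$ and pms with finite support.

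Two further difficulties arise here. Several forms must be made small at once, and a nonatomic pm does not allow a prescribed point to be used a positive fraction of the time at finite exponential cost. We keep track of successive minima along a family of norms, as in the parametric geometry of numbers of Schmidt and Summerer (2009), but on the group of integer-valued functions on an infinite set.

Section 2 contains the lemmas. The lower bounds are proved in Section 3 and the examples are constructed in Section 4. Section 5 gives the application to linear forms.

## 2. Preliminaries

We write $|x|$ for the Euclidean norm and $\|s\|$ for the distance from $s\in\mathbb R$ to $\mathbb Z$. Throughout, $\gamma=\beta-1$, and $c,C$ are positive constants that may change from line to line. By (1.3), $\beta_d$ decreases with $d$, and
$$\frac{d-1}{d}<\frac1{\beta_d}<\frac d{d+1}.\tag{2.1}$$

The first lemma is the transference theorem of Håstad (1988); see also Banaszczyk (1993).

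**LEMMA 2.1.** *There is an absolute constant $C_0$ with the following property. If $\Gamma$ is a discrete subgroup of $\mathbb R^k$ and $v$ has distance at least 1 from $\Gamma$, then there is $p\ne0$ such that $p\cdot g\in\mathbb Z$ for all $g\in\Gamma$ and $|p|\le C_0k^2\|p\cdot v\|$.*

The theorem is usually stated for lattices of full rank. The general case follows by adjoining to $\Gamma$ long, mutually orthogonal vectors perpendicular to its span.

In the rest of this section $A\subset\mathbb R^d$ is a compact set whose convex hull has 0 in its interior. For bounded $f:A\to\mathbb R$ put
$$D(f)=\min_{\xi\in\mathbb R^d}\ \sup_{x\in A}|f(x)-\xi\cdot x|.$$
Let $\mathcal L$ be the group of bounded integer-valued functions on $A$. We call $a\in\mathcal L$ a *resonance of type* $(\eta,T)$ if $0<D(a)\le\eta$ and the minimum defining $D(a)$ is attained at some $\xi$ with $|\xi|\le TD(a)$.

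The next lemma shows that only a resonance can prevent a sum from being steered close to zero by a few additional terms.

**LEMMA 2.2.** *Let $\beta>1$ and $0<\delta<1/6$. For every sufficiently large integer $N$, at least one of the following holds.*

(a) *Whenever $z_1,\dots,z_N\in A$ and $|\sum z_i|\le N^{2/3}$, there are $k\le N^{1-\delta}$ and $w_1,\dots,w_k\in A$ such that $|\sum z_i+\sum w_j|\le N^{-\gamma}$.*

(b) *There is a resonance of type $(N^{-1+4\delta},N^{\beta+\delta})$.*

PROOF. Fix a finite set $F_0\subset A$ with 0 interior to its convex hull. Put $\eta_0=N^{-1+3\delta}$ and $L=\lceil\log^2N\rceil$. We first find a set $F$ with $F_0\subset F\subset A$ and $\#F\le\#F_0+L$ such that
$$|\xi|\le N^\beta,\quad\max_{x\in F}\|\xi\cdot x\|\le\eta_0\quad\Longrightarrow\quad\sup_{x\in A}\|\xi\cdot x\|\le2L\eta_0.\tag{2.2}$$
We use a halving argument of the kind found in the covering lemmas of additive combinatorics (cf. Tao and Vu (2006)). Let
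$$B(F,k)=\{\xi:|\xi|\le kN^\beta,\ \|\xi\cdot x\|\le k\eta_0\text{ for all }x\in F\}.$$
If (2.2) fails for $F_j$, choose $\xi_0\in B(F_j,1)$ and $x\in A$ with $\|\xi_0\cdot x\|>2L\eta_0$, and put $F_{j+1}=F_j\cup\{x\}$. For $k\le L$, the set $B(F_{j+1},k)$ and its translate by $\xi_0$ are disjoint subsets of $B(F_j,k+1)$. Hence $L$ successive failures would give
$$c\,2^L\eta_0^d\le2^L\operatorname{vol}B(F_L,1)\le\operatorname{vol}B(F_0,L+1)\le C(LN^\beta)^d.$$
This is false for large $N$, so $F$ exists.

Suppose that (a) fails for $z_1,\dots,z_N$, and put $R=N^{1-2\delta}\ge N^{2/3}$. Add $\lceil R\rceil$ copies of every point of $F$ to $\sum z_i$. Every vector $v$ is a nonnegative combination of the points of $F_0$ with total weight at most $C|v|$. Rounding such weights, we can add $O(LR)$ further points of $F_0$ and reach a sum $y$ with $|y|\le C$. In particular, $y$ is a sum of at most $2N$ points of $A$.

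There is no $e\in\mathbb Z^F$ with $|e|\le R$ and $|y+\sum_{x\in F}e_xx|\le N^{-\gamma}$. Indeed, changing the multiplicities of the added points by $e$ would leave them nonnegative, with total $O(LR)\le N^{1-\delta}$, contrary to the choice of the $z_i$. Thus $(0,-N^\gamma y)$ has distance at least 1 from the discrete group
$$\Gamma=\Big\{\Big(e/R,\ N^\gamma\sum_{x\in F}e_xx\Big):e\in\mathbb Z^F\Big\}\subset\mathbb R^F\times\mathbb R^d.$$

Write the vector supplied by Lemma 2.1 as $p=(R\phi,N^{-\gamma}\xi)$. Then $\phi_x+\xi\cdot x\in\mathbb Z$ for $x\in F$. Put $\Delta=\|\xi\cdot y\|$ and $\eta_F=\max_{x\in F}\|\xi\cdot x\|$. We obtain $0<\Delta\le\frac12$ and
$$\eta_F\le CL^2\Delta/R,\qquad|\xi|\le CL^2N^\gamma\Delta.\tag{2.3}$$
So (2.2) applies to $\xi$. If $a(x)$ is the integer nearest to $\xi\cdot x$, then $D(a)\le2L\eta_0\le N^{-1+4\delta}$.

Let $\zeta$ attain the minimum defining $D(a)$. Since $F_0$ spans $\mathbb R^d$, we have $|\xi-\zeta|\le C(\eta_F+D(a))$. Also $\|\zeta\cdot y\|\le2ND(a)$. By (2.3) and $|y|\le C$,
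$$\Delta\le2ND(a)+C(\eta_F+D(a))\le3ND(a)+\Delta/4.$$
Hence $0<\Delta\le4ND(a)$. Inserting this in (2.3) gives
$$|\zeta|\le|\xi|+C(\eta_F+D(a))\le N^{\beta+\delta}D(a),$$
which proves (b). □

Resonances at all large scales put strong restrictions on $A$. This is where $\beta_d$ enters.

**LEMMA 2.3.** *Let $1/\beta_d<\theta_1<1$. Suppose that for every large $t$ there is a resonance $a_t$ of type $(e^{-\theta_1t},e^t)$. Then $\theta_1\le d/(d+1)$, and $A$ is contained in a subgroup of $\mathbb R^d$ generated by $d+1$ vectors.*

PROOF. For $t\ge0$ define a norm on the bounded functions on $A$ by
$$|f|_t=\min_\xi\max\Big\{\sup_{x\in A}|f(x)-\xi\cdot x|,\ e^{-t}|\xi|\Big\},$$
and let $B_t$ be its unit ball. For $s\ge t$ we have $B_t\subset B_s\subset e^{s-t}B_t$, and for $t$ large also
$$|a_t|_s=|a_t|_t=D(a_t)\le e^{-\theta_1t}.\tag{2.4}$$

If $f_1,\dots,f_j\in\mathcal L$ are linearly independent and $j\le d+2$, then
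$$|f_1|_t\cdots|f_j|_t\ge ce^{-dt}.\tag{2.5}$$
To see this, choose $x_1,\dots,x_j\in A$ for which the integer $\det(f_i(x_k))$ is not zero. Split each row into a linear part of size at most $Ce^t|f_i|_t$ and a remainder of size at most $|f_i|_t$. When the determinant is expanded, the terms with more than $d$ linear rows vanish, and (2.5) follows.

Fix any $\theta\in(1/\beta_d,\theta_1)$ and put
$$\alpha=d-(d+1)\theta,\qquad b=1-d(1-\theta).$$
Then $\alpha+b=1-\theta$, and $b>0$ by (2.1). The inequality $\theta>1/\beta_d$ says that $\theta+\theta/(1-\theta)>d$. This is equivalent to $\alpha<\theta(1-\theta)$, and hence to
$$\alpha(1+\alpha/b)<\theta.\tag{2.6}$$

Call $f\in\mathcal L$ *short at time* $t$ if $|f|_t<e^{-\theta t}$, and let $G_t$ be the real span of these functions. Define
$$E(t)=\sup\sum_{i=1}^j\big(-\log|f_i|_t-\theta t\big),$$
where the supremum is over $0\le j\le d$ and linearly independent $f_1,\dots,f_j\in\mathcal L$. Then $0\le E(t)<\infty$, and only short functions need be considered.

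*Step 1: decrease of $E$.* Fix $L>0$ and let $s=t+L$. We claim that for large $t$
$$\dim G_s\le d\quad\Longrightarrow\quad E(s)\le E(t)-bL+C_1,\tag{2.7}$$
where $C_1$ depends only on $d$.

Put $G=G_s$ and $j=\dim G$. By (2.4), $a_t\in G$ for large $t$, so $j\ge1$. The group $\mathcal L\cap G$ is a lattice in $G$. Let $\mu_1(u),\dots,\mu_j(u)$ be its successive minima for $|\cdot|_u$. Then
$$E(s)=\sum_{i\le j}(-\log\mu_i(s)-\theta s),\qquad E(t)\ge\sum_{i\le j}(-\log\mu_i(t)-\theta t).$$

Give $G$ any Euclidean structure. For a symmetric convex body in $G$, the length of a central chord times the volume of the projection along that chord lies between the volume of the body and $j$ times that volume. By (2.4), $B_s\cap G$ and $B_t\cap G$ have the same central chord in the direction $a_t$. Since $B_s\subset e^LB_t$, it follows that
$$\operatorname{vol}(B_s\cap G)\le je^{(j-1)L}\operatorname{vol}(B_t\cap G).$$
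By Minkowski's second theorem (Cassels (1959)), $\operatorname{vol}(B_u\cap G)\prod_i\mu_i(u)$ lies between $2^j/j!$ and $2^j$ times the covolume of the lattice. Therefore
$$E(s)\le E(t)+(j-1-j\theta)L+C_1.$$
As $j-1-j\theta\le-b$, this proves (2.7).

Choose $L$ so large that $b'=b-C_1/L$ is positive and (2.6) holds with $b'$ in place of $b$. Call a multiple $t$ of $L$ *full* if $\dim G_t\ge d+1$. Since $E\ge0$, (2.7) shows that there are infinitely many full times. At each of them (2.5) gives $(d+1)\theta t\le dt+C$. Hence $\alpha\ge0$. Since $\theta$ may be taken arbitrarily close to $\theta_1$, the first assertion of the lemma follows.

*Step 2: consecutive full times.* Let $\sigma<T$ be large consecutive full times. At time $\sigma$, any independent family of at most $d$ short functions extends to an independent family of $d+1$ short functions. By (2.5), therefore, $E(\sigma)\le\alpha\sigma+C$. Applying (2.7) at the multiples of $L$ strictly between $\sigma$ and $T$ gives
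$$0\le E(T-L)\le\alpha\sigma+C-b'(T-L-\sigma),$$
and so
$$T\le(1+\alpha/b')\sigma+O(1).\tag{2.8}$$

Suppose that $\dim(G_\sigma+G_T)\ge d+2$. Take $d+1$ independent functions that are short at $T$. Outside their span there is a function that is short at $\sigma$ or at $T$, and its norm at time $T$ is less than $e^{-\theta\sigma}$. Now (2.5) gives $(d+1)\theta T+\theta\sigma\le dT+C$. With (2.8) this yields
$$\theta\sigma\le\alpha T+C\le\alpha(1+\alpha/b')\sigma+O(1),$$
which is false for large $\sigma$. Thus $G_t$ is one and the same $(d+1)$-dimensional space $G$ at all large full times.

*Step 3: the structure of $A$.* Let $W$ be the $d$-dimensional space of linear functions on $A$. At large full times Minkowski's theorem gives $\operatorname{vol}(B_t\cap G)\ge ce^{(d+1)\theta t}$. On the other hand, every $f\in B_t$ satisfies $\sup|f|\le Ce^t$ and $D(f)\le1$, and $D$ induces a norm on $G/(G\cap W)$. Hence $\operatorname{vol}(B_t\cap G)\le Ce^{t\dim(G\cap W)}$. By (2.1),
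$$\dim(G\cap W)\ge(d+1)\theta>d-1,$$
so $W\subset G$. If $f_1,\dots,f_{d+1}\in\mathcal L$ is a basis of $G$, there are therefore vectors $v_i\in\mathbb R^d$ with $x=\sum_if_i(x)v_i$ for all $x\in A$. □

## 3. Basic results

We begin with the local form of the lower bound.

**THEOREM 3.1.** *Let $P$ be a pm on $\mathbb R^d$ such that 0 is interior to the convex hull of its support, and put $I=-\log\inf_s\int e^{s\cdot x}dP(x)$. Let $\beta>0$, and assume one of the following.*

(a) *$\beta<1+1/d$.*

(b) *$\beta<\beta_d$, and $P$ is not concentrated on the rational span of any $d+1$ vectors.*

*Then*
$$\limsup_{n\to\infty}n^{-1}\log\Pr\{|\bar X_n|\le n^{-\beta}\}=-I.\tag{3.1}$$

The condition on $P$ in (b) holds whenever $P$ is not purely atomic.

PROOF. By Markov's inequality, the probability is at most $\exp(|s|n^{1-\beta})(\int e^{s\cdot x}dP)^n$ for every $s$. This gives the upper bound. For the lower bound, $\beta$ may be increased within the permitted range. We may therefore assume $\beta>1$, and it suffices to treat the event $\{|S_n|\le Cn^{-\gamma}\}$ for some constant $C$.

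With $B(x,\rho)$ denoting a closed ball, let
$$A_m=\{x:|x|\le m,\ P(B(x,\rho))\ge\rho^{d+1}/m\text{ for all }0<\rho\le1\}.$$
These sets are compact and increase with $m$. Covering a bounded region by cubes of diameter $2^{-j}$ shows that its points with $P(B(x,2^{-j}))<2^{-j(d+1)}$ have total probability $O(2^{-j})$. The Borel–Cantelli lemma then gives $P(A_m)\to1$.

For large $m$, the point 0 is thus interior to the convex hull of the support of $P(\cdot\mid A_m)$. In case (b), $A_m$ is moreover not contained in the rational span of $d+1$ vectors when $m$ is large. Otherwise the rational spans of the $A_m$ would stabilize at a space of dimension at most $d+1$ carrying $P$.

Fix $\varepsilon>0$ and put $M_m(s)=\int_{A_m}e^{s\cdot x}dP$. For large $m$ this function tends to infinity with $|s|$; in particular $I<\infty$. The compact sets $\{s:M_m(s)\le e^{-I-\varepsilon}\}$ decrease to the empty set. We can therefore fix a large $m$ with $\min M_m>e^{-I-\varepsilon}$, and we put $A=A_m$.

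At the minimizing $s$, the pm with $P$-density $1_A(x)e^{s\cdot x}/M_m(s)$ has mean zero. A change of measure and Chebyshev's inequality give
$$\Pr\{X_1,\dots,X_N\in A,\ |S_N|\le N^{2/3}\}\ge\exp\{-N(I+\varepsilon)-o(N)\}.\tag{3.2}$$

Choose $\delta\in(0,1/6)$ so small that $\theta_1=(1-5\delta)/(\beta+\delta)$ exceeds $d/(d+1)$ in case (a), and $1/\beta_d$ in case (b). Suppose that alternative (b) of Lemma 2.2 held for all large $N$. Taking $N=\lfloor e^{t/(\beta+\delta)}\rfloor$, we would obtain resonances of type $(e^{-\theta_1t},e^t)$ for all large $t$. In both cases this contradicts Lemma 2.3. Hence alternative (a) of Lemma 2.2 holds for infinitely many $N$.

Take such an $N$, and condition on values of $X_1,\dots,X_N$ in the event (3.2). Let $w_1,\dots,w_k\in A$ be the points supplied by the lemma. By the definition of $A_m$, the probability that $|X_{N+j}-w_j|\le N^{-\beta}$ for all $j\le k$ is at least
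$$\big(N^{-\beta(d+1)}/m\big)^{N^{1-\delta}}=e^{-o(N)}.$$
On this event $|S_{N+k}|\le2N^{-\gamma}$. Consequently
$$\sum_{0\le k\le N^{1-\delta}}\Pr\{|S_{N+k}|\le2N^{-\gamma}\}\ge\exp\{-N(I+\varepsilon)-o(N)\}.$$
The largest term satisfies a bound of the same form. Since $\varepsilon$ is arbitrary, (3.1) follows. □

We now return to orthants.

**THEOREM 3.2.** *Let $P$ be a pm on $\mathbb R^{d+1}$, let $r\in\mathbb R^{d+1}$ and let $\beta>0$. Suppose that $u_n\to0$ and $u_n\le-n^{-\beta}\mathbf 1$ for large $n$. If $\beta<1+1/d$, or if $P$ is nonatomic and $\beta<\beta_d$, then*
$$\limsup_{n\to\infty}n^{-1}\log\Pr\{\bar X_n\ge r+u_n\}\ge-K(\Omega_r,P).\tag{3.3}$$
*If in addition $P$ has compact support, equality holds.*

PROOF. Let $Q\in\Omega_r$ satisfy $K(Q,P)<\infty$. Let $\mu\ge r$ be its mean and $H$ the affine hull of its support.

If $H=\mathbb R^{d+1}$, the exponential tilts of $Q$ have finite Kullback–Leibler numbers and their means fill a neighborhood of $\mu$. Then $r$ is interior to $A_P$, and (1.1) applies. If $H=\{\mu\}$, the probability in (3.3) is at least $P(\{\mu\})^n=e^{-nK(Q,P)}$ for large $n$.

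Otherwise $H$ has dimension $k$ with $1\le k\le d$. Put $P_H=P(\cdot\mid H)$, which is nonatomic if $P$ is. Relative to $H$, the point $\mu$ is interior to the convex hull of the support of $P_H$. Since $1+1/k\ge1+1/d$ and $\beta_k\ge\beta_d$, Theorem 3.1 applies to $P_H$ with $\mu$ as origin. By Jensen's inequality the corresponding number $I$ satisfies
$$I\le K(Q,P_H)=K(Q,P)+\log P(H).$$
For large $n$, the inequality $|\bar X_n-\mu|\le n^{-\beta}$ implies $\bar X_n\ge r+u_n$. So the left side of (3.3) is at least $\log P(H)-I\ge-K(Q,P)$. This proves (3.3).

If $P$ has compact support, take that support as the sample space. The functional $T(Q)=\min_i(\int x^{(i)}dQ-r^{(i)})$ is then continuous for setwise convergence. The upper bound for closed sets (GOR, Lemmas 2.4 and 3.1) shows that the left side of (3.3) is at most $-K(\Omega_{r-\varepsilon\mathbf 1},P)$ for every $\varepsilon>0$. By Lemma 3.3 of GOR, $t\mapsto K(\{T\ge t\},P)$ is continuous from the left. Hence this bound tends to $-K(\Omega_r,P)$ as $\varepsilon\downarrow0$. □

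## 4. Sharpness of the exponents

The following construction alternates long stretches of typical Diophantine behavior with single exceptionally good approximations, in the spirit of Moshchevitin (2012) and Roy (2014). Each exceptional approximation is used to add one independent random digit to the distribution.

**THEOREM 4.1.** *For every $\beta>\beta_d$ there is a nonatomic pm on $\mathbb R^d$ with mean zero and compact support $A$ such that*
$$|x_1+\dots+x_n|>n^{1-\beta}\qquad\text{for all }n\ge1\text{ and }x_1,\dots,x_n\in A.\tag{4.1}$$
*Moreover, $A$ is a union of $d+1$ uncountable sets, and any choice of one point from each gives a simplex with 0 in its interior.*

PROOF. Decreasing $\beta$ strengthens (4.1), so by (2.1) we may assume $\gamma(d-1)<1$. We also have $\gamma d>1$ and $1/\beta+1/\gamma<d$. Fix $\varepsilon>0$ so small that
$$\gamma(1-2\varepsilon)>1/d+4\varepsilon,\qquad\beta(1/\beta+1/\gamma-d)+4d\varepsilon<0.\tag{4.2}$$
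Let $f_1,\dots,f_d$ be the unit coordinate vectors and $f_0=-(f_1+\dots+f_d)$. Fix $0<\kappa<2^{-\gamma-2}$ so small that 0 remains interior to the simplex with these vertices when each vertex is moved by at most $3\kappa$.

For $\lambda=(y,h)\in\mathbb R^d\times\mathbb R$ call $h=h(\lambda)$ the *height*, and for $\omega\in\mathbb R^d$ put $\pi_\omega\lambda=y-h\omega$. We construct an increasing sequence of lattices $\Lambda_j$ with $\mathbb Z^{d+1}\subset\Lambda_j\subset\mathbb Q^{d+1}$, numbers $N_j\uparrow\infty$, and bounded open sets $U_j\subset\mathbb R^d$ with $\bar U_{j+1}\subset U_j$. The induction hypothesis is that the points $\omega\in U_j$ satisfying
$$|\pi_\omega\lambda|>h(\lambda)^{-\gamma}\quad\text{for all }\lambda\in\Lambda_j\text{ with }h(\lambda)\ge N_j\tag{4.3}$$
form a set of positive Lebesgue measure.

Start with $\Lambda_0=\mathbb Z^{d+1}$ and $U_0=\{|\omega|<\kappa\}$. The points of $U_0$ violating (4.3) have measure at most $C\sum_{h\ge N_0}h^{-\gamma d}$, so any large integer $N_0$ will do.

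Suppose that stage $j$ is complete. By the Borel–Cantelli lemma, we can choose $\omega^*\in U_j$ satisfying (4.3) and also
$$|\pi_{\omega^*}\lambda|\ge c(1+|h(\lambda)|)^{-1/d-\varepsilon}\qquad\text{for all }\lambda\in\Lambda_j\setminus\{0\}.\tag{4.4}$$
Dirichlet's theorem and (4.4) give primitive vectors $z\in\Lambda_j$ of arbitrarily large height $N$ with $|\pi_{\omega^*}z|\le CN^{-1/d}$. We take $N$ sufficiently large for the estimates below. Their constants may depend on the earlier stages and on $\omega^*$, but not on $N$.

Define $\omega_{j+1}$ by $\pi_{\omega_{j+1}}z=0$, and put
$$N_{j+1}=N,\qquad v_{j+1}=\frac z{\lceil2^{j+1}N/\kappa\rceil},\qquad\Lambda_{j+1}=\Lambda_j+\mathbb Zv_{j+1},$$
$$U_{j+1}=\{\omega:N^{-\beta}<|\omega-\omega_{j+1}|<2N^{-\beta}\}.$$
Then $\kappa2^{-j-2}\le h(v_{j+1})\le\kappa2^{-j-1}$. Both $\omega_{j+1}$ and $\bar U_{j+1}$ lie within $CN^{-1-1/d}$ of $\omega^*$. In particular $\bar U_{j+1}\subset U_j$.

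*Step 1: separation.* Put $\rho=N^{-1/d-4\varepsilon}$. We show that every nonzero element $\ell$ of the group
$$\Gamma=\pi_{\omega_{j+1}}\Lambda_j=\pi_{\omega_{j+1}}\Lambda_{j+1}$$
has $|\ell|\ge\rho$. Write $\ell=\pi_{\omega_{j+1}}\lambda$ with $\lambda\in\Lambda_j$. By Dirichlet's theorem there are integers $p$ and $1\le k\le N^{2\varepsilon}$ such that $|h(k\lambda-pz)|\le N^{1-2\varepsilon}$. The vector $k\lambda-pz$ is not zero, so (4.4) gives
$$cN^{-1/d-\varepsilon}\le|\pi_{\omega^*}(k\lambda-pz)|\le N^{2\varepsilon}|\ell|+CN^{-1/d-2\varepsilon}.$$
The claim follows.

*Step 2: heights below $N$.* We show that
$$|\pi_\omega\lambda|\ge h(\lambda)^{-\gamma}\quad\text{if }\omega\in\bar U_{j+1},\ \lambda\in\Lambda_j,\ N_j\le h(\lambda)<N_{j+1}.\tag{4.5}$$
Write $h=h(\lambda)$. Since $z$ is primitive and $0<h<N$, we have $\lambda\notin\mathbb Rz$. If $h\ge N^{1-2\varepsilon}$, then Step 1 and (4.2) give
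$$|\pi_\omega\lambda|\ge\rho-2N^{-\gamma}\ge\rho/2\ge h^{-\gamma}.$$
If $h<N^{1-2\varepsilon}$, then (4.4) gives
$$|\pi_\omega\lambda|\ge c(1+h)^{-1/d-\varepsilon}-CN^{-1/d-2\varepsilon}\ge\tfrac12c(1+h)^{-1/d-\varepsilon}.$$
This is at least $h^{-\gamma}$ once $h$ exceeds a constant independent of $N$. Below that constant only finitely many $\lambda$ can violate (4.5) anywhere in $U_j$. For these, the strict inequality (4.3) at $\omega^*$ persists on $\bar U_{j+1}$ when $N$ is large.

*Step 3: heights from $N$ on.* We verify the induction hypothesis at stage $j+1$. Suppose that $\omega=\omega_{j+1}+w\in U_{j+1}$ violates it for some $\lambda\in\Lambda_{j+1}$ of height $h\in[H,2H)$, where $H=2^iN$ and $i\ge0$. With $\ell=\pi_{\omega_{j+1}}\lambda\in\Gamma$, this means
$$|w-\ell/h|\le h^{-\beta}.\tag{4.6}$$
Since $N^{-\beta}<|w|<2N^{-\beta}$, we must have $0<|\ell|\le6HN^{-\beta}$. By Step 1 there are at most $C(HN^{-\beta}/\rho)^d$ such $\ell$; there are none if $6HN^{-\beta}<\rho$.

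For fixed $\ell$ we bound the measure of the excluded $w$ in two ways. First, they lie within $H^{-\beta}$ of the line $\mathbb R\ell$, so their measure is at most $CN^{-\beta}H^{-\beta(d-1)}$. Second, $\Lambda_{j+1}\cap\mathbb Rz=\mathbb Zv_{j+1}$, so at most $CH$ heights $h$ occur in (4.6), and the measure is at most $CH^{1-\beta d}$.

The set $U_{j+1}$ has measure $cN^{-\beta d}$. The fraction of it excluded at scale $H$ is therefore at most
$$C\rho^{-d}\min\{N^{-\beta}H^{1-\gamma(d-1)},\ H^{1-\gamma d}\}.$$
In the minimum, the first exponent of $H$ is positive and the second is negative. The two expressions agree at $H=N^{\beta/\gamma}$. Summing over the dyadic scales gives at most
$$C\rho^{-d}N^{(\beta/\gamma)(1-\gamma d)}=CN^{\beta(1/\beta+1/\gamma-d)+4d\varepsilon}.$$
This tends to zero by (4.2), and the induction is complete.

*Step 4: the distribution.* Let $\omega\in\bigcap_j\bar U_j$. Since the lattices increase, (4.5) gives, for every $j$,
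$$|\pi_\omega\lambda|\ge h(\lambda)^{-\gamma}\quad\text{if }\lambda\in\Lambda_j,\ h(\lambda)\ge N_j.\tag{4.7}$$
The vectors $g_i=\pi_\omega v_i=h(v_i)(\omega_i-\omega)$, $i\ge1$, satisfy $0<|g_i|\le2\kappa2^{-i}N_i^{-\beta}$. Let $b_1,b_2,\dots$ be independent and uniform on $\{0,1\}$, and put
$$Z=-\omega+\sum_{i\ge1}b_ig_i.$$
Then $|Z|\le3\kappa$. A sufficiently sparse subsequence of the $g_i$ has distinct subset sums, so $Z$ has no atoms. By the choice of $\kappa$ there is a random vector $Y$, independent of $Z$ and with support $\{f_0,\dots,f_d\}$, such that $X=Y+Z$ has mean zero. The law of $X$ is nonatomic. Its support is the compact set of all possible values of $Y+Z$, and it has the structure stated in the theorem.

Let $N_j\le n<N_{j+1}$. Since $f_k-\omega=\pi_\omega(f_k,1)$, a sum of $n$ points of the support has the form
$$\pi_\omega\lambda+\sum_{i>j}k_ig_i,\qquad\lambda\in\Lambda_j,\quad n\le h(\lambda)\le2n,\quad0\le k_i\le n.$$
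By (4.7) its norm is at least
$$(2n)^{-\gamma}-2\kappa nN_{j+1}^{-\beta}\ge\tfrac12(2n)^{-\gamma}.$$
For $n<N_0$, apply this bound to the sum in which every term is repeated $N_0$ times. We obtain a lower bound $cn^{-\gamma}$ for all $n\ge1$, and multiplying $X$ by a large constant gives (4.1). □

**COROLLARY 4.1.** *For every $\beta>\beta_d$ there is a compactly supported nonatomic pm $P$ on $\mathbb R^{d+1}$ with mean zero such that $\Pr\{\bar X_n\ge-n^{-\beta}\mathbf 1\}=0$ for every $n$. Here $K(\Omega_0,P)=0$.*

PROOF. Take the image of the pm in Theorem 4.1 under $x\mapsto d^2(x,-\sum_ix^{(i)})$. The coordinates of $S_n$ then add up to zero. If all of them were at least $-n^{-\gamma}$, each would be at most $dn^{-\gamma}$ in absolute value, contrary to (4.1). Finally, $P\in\Omega_0$. □

**EXAMPLE 4.1.** When atoms are allowed, (1.2) can fail for every $\beta\ge1+1/d$. There are vectors $\omega\in\mathbb R^d$ with $|p-n\omega|\ge cn^{-1/d}$ for all $p\in\mathbb Z^d$ and $n\ge1$ (Cassels (1957)). Dividing by a large integer, we may take $\omega$ interior to the simplex with vertices $f_0,\dots,f_d$. Let $Y$ be distributed on these vertices with mean $\omega$. A large multiple of $Y-\omega$ has mean zero and satisfies (4.1) with $\beta=1+1/d$. The embedding used in Corollary 4.1 now gives the required pm. Together with Theorem 3.2, this proves statement (i) of the introduction.

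**EXAMPLE 4.2.** The upper limit cannot be replaced by a limit for any $\beta>1$. Let $M_j=2^{j!}$ and $Z=\sum_{j\ge1}\pm M_j^{-1}$, with independent fair signs. This variable is bounded and nonatomic, and has mean zero. The $j$th partial sum of the series is an odd multiple of $M_j^{-1}$. For large $j$ and the odd number $n=M_j^{j-1}+1$, a sum of $n$ copies of $Z$ therefore has absolute value at least
$$M_j^{-1}-2nM_{j+1}^{-1}\ge(2M_j)^{-1}>n^{-\gamma}.$$
For $X=(Z,-Z,0,\dots,0)$, $r=0$ and $u_n=-n^{-\beta}\mathbf 1$, the probability in (1.1) thus vanishes infinitely often, although $K(\Omega_0,P)=0$.

## 5. Linear forms in positive integers

Applied to pms with finite support, the preceding theorems determine the exponent in Schmidt's problem for $d$ simultaneous forms. Call $x_1,\dots,x_m\in\mathbb R^d$ *admissible* if they are linearly independent over $\mathbb Q$ and 0 is interior to their convex hull. Consider the inequality
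$$|k_1x_1+\dots+k_mx_m|\le(k_1+\dots+k_m)^{-\gamma}.\tag{5.1}$$

**COROLLARY 5.1.** *Let $m\ge d+2$ and $\gamma_d=\beta_d-1=(2-d+\sqrt{d^2+4})/(2d)$.*

(a) *If $0<\gamma<\gamma_d$, then for every admissible system (5.1) has infinitely many solutions in positive integers.*

(b) *If $\gamma>\gamma_d$, there is an admissible system for which (5.1) has no solution in nonnegative integers, not all zero.*

PROOF. (a) Give the $x_i$ positive probabilities with mean zero. Condition (b) of Theorem 3.1 holds, and $I=0$. Hence $\Pr\{|S_n|\le n^{-\gamma}\}=e^{-o(n)}$ along a subsequence. The probability that some $x_i$ is missing from the sample is exponentially small. For infinitely many $n$, therefore, some sample containing every $x_i$ gives a solution.

(b) Choose $m$ points successively from the set $A$ of Theorem 4.1, taking at least one from each of its $d+1$ parts. The parts are uncountable, so each new point can be taken outside the rational span of its predecessors. The resulting system is admissible, and (4.1) applies. □

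**REMARK 5.1.** For $d=1$ and $m=3$, Corollary 5.1 is contained in the theorems of Schmidt (1976) and Roy (2014), which are more precise at the critical exponent. I know of no earlier determination of this exponent for $d\ge2$. For two forms it is $1/\sqrt2$.
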